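\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Optimal deterministic forgetting rates]
{On optimal deterministic forgetting rates of the Wonham filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At time $t$, all the wrongly initialized Wonham filters of a $d$-state signal lie
within some distance $w_k(t)$ of an affine subspace of dimension $k-1$. The
deterministic exponential bound of Chigansky and Liptser concerns $k=1$. For
positive transition intensities and scalar observations, we show that its rate
cannot be improved uniformly in the sensor, and we find the best such rate for every
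$k\le d-2$. It equals $\kappa_k/k$, where $\kappa_k$ is obtained by balancing the
principal submatrices of order $k+1$ of the generator. The formula can fail for
$k=d-1$. For every vector sensor with linearly independent values, it holds for
$k\le d-2$ and all irreducible signals whose transition graph is neither a path nor
a cycle. For these sensors and signals on a cycle, the best rate for odd $k\le d-2$
is $2\kappa_k/(k+1)$.
\end{abstract}
\maketitle

\section{Introduction}

In \cite{CL}, Chigansky and Liptser found a rate of forgetting for the Wonham filter
which is valid at every finite time, along every observation path and for every
observation function. This note asks how far a bound of this kind can be improved.
Let $X$ be a Markov chain on $\mathbb S=\{1,\dots,d\}$, $d\ge2$, with generator
$\Lambda=(\lambda_{ij})$ and initial law $\nu$, observed through
$$
Y_t=\int_0^t h(X_s)\,ds+W_t,
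$$
where $W$ is an independent Wiener process. The noise intensity is absorbed into
$h$, which we call the sensor. In \cite{CL} the sensor is scalar; we also consider
$h$ and $W$ with values in $\R^\ell$. Let $\pi^\beta_t$ be the output of the Wonham
filter \cite{W}, driven by $Y$ and started from a distribution $\beta$, and let
$\|\cdot\|$ be the total variation norm. The theorem of \cite{CL} states that if
\begin{equation}\label{mix}
\lambda_{ij}>0\quad\text{for all } i\ne j,
\end{equation}
then for positive $\beta$ and $\nu$, almost surely,
\begin{equation}\label{CL}
\|\pi^\beta_t-\pi^\nu_t\|\le C(\beta,\nu)
\exp\Big(-2t\min_{p\ne q}\sqrt{\lambda_{pq}\lambda_{qp}}\Big),\qquad t\ge0 .
\end{equation}
This exponent first appeared in an asymptotic estimate of Atar and Zeitouni
\cite{AZ}. The prefactor was reduced in \cite{CvH,vH}. Cohen and Fausti \cite{CF}
turned \eqref{CL} into a contraction in the Hilbert metric, with the same exponent,
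and discussed the optimality of their contraction coefficient. For irreducible
signals without \eqref{mix}, Baxendale, Chigansky and Liptser \cite{BCL} proved
exponential stability in the almost sure asymptotic sense.

One may try to improve \eqref{CL} by increasing the exponent. One may also try to
show that the filters gather near a line, or a plane, much sooner than they gather
near a point. To treat both questions, set for $1\le k\le d-1$
\begin{equation}\label{width}
w_k(t)=\inf_L\,\sup_\beta\,\inf_{p\in L}\|\pi^\beta_t-p\|,
\end{equation}
where $L$ runs over the affine subspaces of $\R^d$ of dimension $k-1$. Thus $w_k(t)$
is the error made by retaining only $k-1$ linear parameters of the dependence on the
prior. Let $\omega_k(h)$ be the supremum of those $\omega$ for which
$w_k(t)\le Ce^{-\omega t}$ a.s.\ for all $t\ge0$, with a nonrandom $C$ that may
depend on the model.

The answer is expressed through the matrix balancing problem (cf.\ \cite{Os})
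$$
\kappa(S)=\inf_{x>0}\sum_{i,j\in S,\ i\ne j}\lambda_{ij}\frac{x_j}{x_i},
\qquad \kappa_k=\min_{S\subset\mathbb S,\ |S|=k+1}\kappa(S).
$$
Note that $\kappa_1$ is the exponent in \eqref{CL}. For a reversible signal,
$\kappa(S)$ is the sum of $\sqrt{\lambda_{ij}\lambda_{ji}}$ over the ordered pairs of
distinct states in $S$.

\begin{theorem}\label{scalar}
Assume \eqref{mix}, and let $k=1$ or $2\le k\le d-2$. Then
\begin{equation}\label{main}
\inf_{h:\,\mathbb S\to\R}\omega_k(h)=\frac{\kappa_k}{k}.
\end{equation}
More precisely, $w_k(t)\le C_d\,e^{-\kappa_kt/k}$ for every sensor, while for each
$\omega>\kappa_k/k$ there are a scalar sensor and constants $T,c,C>0$ such that
\begin{equation}\label{lower}
\mathsf P\big(w_k(t)\ge ce^{-\omega t}\big)\ge e^{-Ct},\qquad t=T,2T,\dots
\end{equation}
This remains true if $\beta$ in \eqref{width} is restricted to any $d$ fixed
linearly independent distributions.
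\end{theorem}

So there is no generator satisfying \eqref{mix} for which the exponent in \eqref{CL}
can be replaced by a larger number independent of $h$, whatever the prefactor. By
\eqref{lower}, no such improvement can hold for all moments of $w_k(t)$ either.

With enough observation channels, \eqref{mix} can be dropped and the sensor can be
kept fixed. Let $\Gamma$ be the undirected graph on $\mathbb S$ in which $i\ne j$ are
adjacent when $\lambda_{ij}+\lambda_{ji}>0$.

\begin{theorem}\label{vector}
Let $\Lambda$ be irreducible, let $h(1),\dots,h(d)\in\R^\ell$ be linearly
independent, and let $1\le k\le d-2$. Then
\begin{align}
\omega_k(h)&=\kappa_k/k &&\text{if $\Gamma$ is neither a path nor a cycle,}\label{branch}\\
\omega_k(h)&=2\kappa_k/(k+1) &&\text{if $\Gamma$ is a cycle and $k$ is odd,}\label{ring}\\
\omega_k(h)&\ge2\kappa_k/(k+1) &&\text{if $\Gamma$ is a path.}\label{path}
\end{align}
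For $k=d-1$, the equality in \eqref{branch} holds under \eqref{mix}, and the
inequality in \eqref{path} holds whenever $\Gamma$ is bipartite.
\end{theorem}

For scalar sensors, the restriction on $k$ is needed even under \eqref{mix}.

\begin{proposition}\label{example}
There is a generator on three states which satisfies \eqref{mix} and has
$\inf_{h:\,\mathbb S\to\R}\omega_2(h)>\kappa_2/2$.
\end{proposition}

We do not determine the exact rate on paths, on cycles for even $k$, or in general
for $k=d-1$. Our results concern deterministic bounds, and we do not claim that
\eqref{main} gives the Lyapunov exponents along typical paths.

The inequality $\omega_k\ge\kappa_k/k$ is the easy half. It combines the extremal
argument of \cite{CL} with Muldowney's estimate for compound equations \cite{Mu}.
The case $k=1$ of \eqref{lower} is also simple. Our main contribution is the
construction for $k\ge2$. A constant observation path can produce $k$ decay
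exponents with sum close to $\kappa_k$, but they are unequal in general, and $w_k$
follows the largest. We show that a short burst of observations can rotate the
$k$-dimensional space of errors arbitrarily, at a bounded cost. Occasional bursts
then make all $k$ exponents equal.

Equalizing exponents by rotations is an idea from dynamical systems which goes back
to Millionshchikov (see \cite{BV}). The bursts are obtained by the saturation
technique of Jurdjevic and Kupka \cite{JK}. For Theorem \ref{vector} we also use
sliding tokens, as in \cite{Wi}, and the sign alternation familiar from tridiagonal
and cyclic systems \cite{Sc,MS}.

\section{Proof of Theorem \ref{scalar}}

Distributions are row vectors, $e_i$ are the unit row vectors, $^*$ denotes
transposition, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Put
$$
H(z)=\diag\big(\langle z,h(i)\rangle\big),\qquad
A=\Lambda-\tfrac12\diag\big(|h(i)|^2\big).
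$$
For a piecewise smooth path $y$ with $y_0=0$, let $K_t=K_t(y)$ solve
$$
\dot K_t=K_t\big(A+H(\dot y_t)\big),\qquad K_0=I .
$$
Concatenating paths multiplies these matrices. The matrix $K_te^{-H(y_t)}$ solves a
linear equation with coefficient $e^{H(y_t)}Ae^{-H(y_t)}$, so $K_t(y)$ extends
continuously to continuous paths. This is the robust form of the Zakai equation
\cite{Cl}, and $\pi^\beta_t=\beta K_t(Y)/\beta K_t(Y)\one$.

Fix $t$ and a smooth $y$. For $s\le t$ put
$$
x_s=K_s^{-1}K_t\one>0,\qquad G_s=\diag(x_0)^{-1}K_s\diag(x_s).
$$
Then $G_0=I$ and $\dot G_s=G_sQ_s$, where $Q_s$ is the generator with intensities
$$
q_{ij}(s)=\lambda_{ij}\,x_s(j)/x_s(i),\qquad i\ne j .
$$
This is the usual description of the signal conditioned on the observations (see
\cite{vH}), a forward version of the smoothing equation in \cite{CL}. The matrix
$G_t$ is $K_t$ with normalized rows, and the filters $\pi^\beta_t$ fill the convex
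hull of these rows. By continuity, it suffices to bound $G_t$ for smooth $y$. For a
column vector $f_0$, the function $f_s=G_s^{-1}f_0$ satisfies
\begin{equation}\label{back}
\dot f_s(i)=\sum_{j\ne i}q_{ij}(s)\big(f_s(i)-f_s(j)\big).
\end{equation}

\subsection{Auxiliary lemmas}
These hold for every generator and every sensor, scalar or vector.

\begin{lemma}\label{sing}
We have $c\,\sigma_{k+1}(K_t)/\sigma_1(K_t)\le w_k(t)\le C_d\,\sigma_{k+1}(G_t)$. The
first inequality persists when $\beta$ is restricted to $d$ linearly independent
distributions, with $c>0$ depending only on them.
\end{lemma}

\begin{proof}
Let $B$ have these distributions as rows. The corresponding filters are the rows of
$BK_t$ divided by their sums, which are at most $\sqrt d\,\sigma_1(K_t)$. If the
filters are within $w$ of an affine subspace of dimension $k-1$, then $BK_t$, and
hence $K_t$, is within $Cw\sigma_1(K_t)$ of a matrix of rank at most $k$. This gives
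the first inequality.

The rows of $G_t$ are within $\eta=\sqrt d\,\sigma_{k+1}(G_t)$ of a linear subspace
of dimension $k$. If $\eta\le1/2$, dividing the approximating vectors by their sums
puts them in an affine subspace of dimension $k-1$, with error at most $4\eta$.
Otherwise $w_k(t)\le2\le4\eta$.
\end{proof}

\begin{lemma}\label{upper}
For $1\le k\le d-1$, $w_k(t)\le C_d\,e^{-\kappa_kt/k}$.
\end{lemma}

\begin{proof}
For a $d\times(k+1)$ matrix $F$ of full rank, let $\Psi(F)$ be the largest modulus of
a minor of order $k+1$. Let the columns of $F_s$ solve \eqref{back}, and let
$\Psi(F_s)$ be attained on the set of rows $S$. Replacing row $i\in S$ by row
$j\ne i$ multiplies this minor by a number $b_{ij}\in[-1,1]$, which is zero for
$j\in S$. So the logarithmic derivative of the minor is
$$
\sum_{i\in S}\sum_{j\ne i}q_{ij}(1-b_{ij})\ge\sum_{i,j\in S,\ i\ne j}q_{ij}\ge\kappa_k .
$$
The lower right derivative of $\log\Psi(F_s)$ is therefore at least $\kappa_k$, and
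$\Psi(G_tF)\le e^{-\kappa_kt}\Psi(F)$. Take the first $k+1$ right singular vectors of
$G_t$ as the columns of $F$. By the Cauchy--Binet formula,
$$
\sigma_1(G_t)\cdots\sigma_{k+1}(G_t)\le\tbinom d{k+1}^{1/2}e^{-\kappa_kt}.
$$
Since $\sigma_1(G_t)\ge1$, Lemma \ref{sing} completes the proof.
\end{proof}

\begin{lemma}\label{periodic}
Let $y$ be piecewise linear and let $K=K_T(y)$, $T>0$, have eigenvalues
$|\mu_0|\ge\dots\ge|\mu_{d-1}|$. If $|\mu_k/\mu_0|>e^{-\omega T}$, then \eqref{lower}
holds, also for any $d$ linearly independent priors. In particular,
$\omega_k(h)\le\omega$.
\end{lemma}

\begin{proof}
Choose $\alpha<|\mu_k|$ and $\alpha'>|\mu_0|$ such that
$\alpha/\alpha'\ge e^{-\omega T}$ and no eigenvalue has modulus $\alpha$. Split
$\R^d=E_+\oplus E_-$ into the invariant subspaces for the eigenvalues of modulus
greater and less than $\alpha$. Then $\dim E_+\ge k+1$. In suitable norms, $K$ expands
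$E_+$ by more than $\alpha$ and has norm less than $\alpha$ on $E_-$. Every matrix
close enough to $K$ then preserves the cone $\{|\xi_-|\le|\xi_+|\}$, and multiplies
$|\xi_+|$ on it by at least $\alpha$. In another norm, all matrices close to $K$ have
norm at most $\alpha'$. So any product of $N$ such matrices has
$\sigma_{k+1}/\sigma_1\ge ce^{-\omega NT}$.

The matrix $K_{NT}(Y)$ is such a product if, on each interval $[jT,(j+1)T]$, $j<N$,
the increment of $Y$ stays in a small fixed tube around $y$. Given $X$, these events
are independent. Since $h$ is bounded, the Cameron--Martin formula bounds their
conditional probabilities below by a positive constant. Now apply Lemma \ref{sing}.
\end{proof}

\begin{lemma}\label{rotate}
Let $L$ be a linear map of a $k$-dimensional Euclidean space $V$ with $\det L>0$.
There is $O\in SO(V)$ such that all eigenvalues of $LO$ have modulus $(\det L)^{1/k}$.
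\end{lemma}

\begin{proof}
Write $L=DO_1$ with $D$ positive definite and $O_1\in SO(V)$. Let $J$ permute an
orthonormal eigenbasis of $D$ cyclically, with one sign chosen so that $\det J=1$.
Then $(DJ)^k=\pm(\det L)I$, and we take $O=O_1^{-1}J$.
\end{proof}

\subsection{The proof of (\ref{lower})}\label{construction}
Together with Lemma \ref{upper}, this will prove the theorem. Fix $\eps>0$ and a set
$S$ of $k+1$ states with $\kappa(S)=\kappa_k$. Choose $\bar x>0$ so that the generator
$\bar Q$ on $S$ with intensities $\lambda_{ij}\bar x_j/\bar x_i$ has
\begin{equation}\label{Qbar}
\tr\bar Q\ge-\kappa_k-\eps .
\end{equation}
For every $T>0$ we construct a matrix $K$ on $S$ with two properties. First,
$(T,K\oplus0)$ is a limit of pairs $(T',K_{T'}(y))$, with varying scalar sensors and
piecewise linear paths. Second, the eigenvalues of $K$ satisfy
\begin{equation}\label{goal}
|\mu_k/\mu_0|\ge c\,e^{-(\kappa_k+2\eps)T/k}
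\end{equation}
with $c>0$ independent of $T$. For small $\eps$ and large $T$, continuity of
eigenvalues and Lemma \ref{periodic} then give \eqref{lower}.

\medskip
{\bf 1.} \emph{Removing states.} For $U\subset\mathbb S$, define $K^U_T(y)$ like
$K_T(y)$, using the principal submatrices of $A$ and $H$ on $U$. Fix $h$ on $U$ and a
piecewise linear $y$, and put $h=N$ outside $U$. Then
\begin{equation}\label{kill}
K_T(y)\to K^U_T(y)\oplus0,\qquad N\to\infty .
\end{equation}
Indeed, by the Feynman--Kac formula,
$$
K_T(y)_{ij}=\mathsf E_i\Big[1_{\{X_T=j\}}
\exp\int_0^T\big(h(X_s)\dot y_s-\tfrac12h^2(X_s)\big)ds\Big].
$$
The integral is at most $\frac12\int_0^T\dot y_s^2\,ds$, and it tends to $-\infty$ on
almost every trajectory which visits $\mathbb S\setminus U$. The same argument
removes states from $K^U_T(y)$.

\medskip
{\bf 2.} \emph{The sensor on $S$.} Choose a large $\rho$ and numbers
$\eta_i\in[0,\eps/(k+1)]$ such that
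$$
g_i=\sqrt{2(\lambda_{ii}-\bar Q_{ii}+\rho+\eta_i)},\qquad i\in S,
$$
are real and distinct, and put $h(i)=g_i$. Let $A_S$ be the principal submatrix of $A$
on $S$. The diagonal entries of $A_S+\rho I$ are $\bar Q_{ii}-\eta_i$, so
$(A_S+\rho I)\bar x\le0$. Hence the nonnegative matrix $F=e^{T(A_S+\rho I)}$ satisfies
\begin{equation}\label{F}
F\bar x\le\bar x,\qquad \det F\ge e^{-(\kappa_k+2\eps)T}.
\end{equation}
The path $y=0$ gives $K^S_T=e^{-\rho T}F$. For $k=1$ this matrix has both required
properties, by \eqref{kill} and \eqref{F}. From now on $2\le k\le d-2$.

\medskip
{\bf 3.} \emph{Bursts through a spare state.} Pick $r\notin S$, and put
$U=S\cup\{r\}$ and $h(r)=M$. Let $\mathcal G$ consist of the pairs $(T,K)$ whose
distance from the set
$$
\{(T',K^U_{T'}(y)):\ T'>0,\ y\text{ piecewise linear}\}
$$
tends to zero as $M\to\infty$. It is a closed semigroup, in which times add and
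matrices multiply. By Step 1 it contains $(T,e^{TA_S}\oplus0)$ for $T>0$, and hence
$(0,I\oplus0)$. Call a matrix $R$ on $S$ a \emph{burst} if $(0,R\oplus0)\in\mathcal G$.

For fixed $M$, steep linear paths approximate $(0,e^{H(z)})$ for every real $z$. Fix
$z,a>0$ and put $\tau=ae^{-zM}$. The product $e^{-H(z)}e^{\tau A}e^{H(z)}$ takes time
$\tau$, and is the exponential of the matrix with entries
$\tau A_{ij}e^{z(h(j)-h(i))}$. The entries $(i,r)$, $i\in S$, equal
$a\lambda_{ir}e^{-zg_i}$. All the others tend to zero as $M\to\infty$, as does $\tau$.
Conjugating in the opposite direction selects the entries $(r,j)$ instead.

Let $\mathcal C_1$ and $\mathcal C_2$ be the convex cones generated by the columns
$(\lambda_{ir}e^{-zg_i})_{i\in S}$ and by the rows $(\lambda_{rj}e^{-zg_j})_{j\in S}$,
$z>0$, respectively. Multiplying the limits just obtained, we get
$$
(0,I+ue_r)\in\mathcal G,\qquad(0,I+e_r^*v)\in\mathcal G,
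\qquad u\in\mathcal C_1,\ v\in\mathcal C_2 .
$$
Multiply these two, and then multiply by $(0,I\oplus0)$ on both sides. It follows that
$I+uv$ is a burst.

Both cones have interior points in $\R^S$, because of \eqref{mix} and the linear
independence of the functions $z\mapsto e^{-zg_i}$. Fix interior points $u_0,v_0$ with
$v_0u_0=1$; their entries are positive. Since $e^{uv}=I+a'uv$ with $a'>0$, the
Lie--Trotter formula shows that $e^Z$ is a burst for every $Z$ in the convex cone
$\mathcal C$ generated by the matrices $uv$. The identity
$$
(u_0+u)(v_0+v)+(u_0-u)(v_0-v)=2(u_0v_0+uv),
$$
applied to arbitrary small $u$ and $v$, shows that $u_0v_0$ is an interior point of
$\mathcal C$ in the space of all matrices on $S$.

\medskip
{\bf 4.} \emph{Equalizing the eigenvalues.} Matrices act on row vectors from the
right. Let $V=\{\xi:\xi u_0=0\}$, a complement of $v_0$ of dimension $k$. Every
$O\in SO(V)$ is $e^Z$ with $Z$ skew-symmetric and of norm at most $\pi$. Extend $Z$ by
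$v_0Z=0$. For all large $b$, uniformly in $O$, we have $bu_0v_0+Z\in\mathcal C$. The
burst $R_0=\exp(bu_0v_0+Z)$ multiplies $v_0$ by $e^b$ and acts on $V$ as $O$.

Write $v_0F=\theta(v_0+\xi)$ with $\xi\in V$. By \eqref{F}, the number
$\theta=v_0Fu_0>0$ is bounded above uniformly in $T$. The vector $\xi$ is uniformly
bounded too, since $v_0+\xi\ge0$ and $(v_0+\xi)u_0=1$. So we can fix $b$, independently
of $T$ and $O$, such that
$$
R_1=I+u_0(v_0-e^{-b}\xi O)
$$
is also a burst. The product $R_0R_1$ acts on $V$ as $O$ and sends $v_0+\xi$ to
$2e^bv_0$.

Define $L:V\to V$ as $F$ followed by the projection onto $V$ along $v_0+\xi$. This map
does not depend on $O$, and $\det F=\theta\det L$. The nonnegative matrix $FR_0R_1$ has
the positive eigenvector $v_0$, so its spectral radius is the corresponding eigenvalue
$2e^b\theta$. On the quotient by $v_0$ it acts as $LO$. With $O$ from
Lemma \ref{rotate}, we obtain
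$$
\Big|\frac{\mu_k}{\mu_0}\Big|=\frac{(\det F)^{1/k}}{2e^b\,\theta^{1+1/k}} .
$$
By \eqref{F}, the matrix $K=e^{-\rho T}FR_0R_1$ satisfies \eqref{goal}. Finally,
$(T,K\oplus0)\in\mathcal G$. We approximate this pair by choosing $M$ and the path, and
then remove the states outside $U$ by \eqref{kill}. \qed

\section{Proof of Theorem \ref{vector}}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{signs}
Suppose that $\Gamma$ is a path, or that $\Gamma$ is a cycle and $k$ is odd, or that
$\Gamma$ is bipartite and $k=d-1$. Then $w_k(t)\le C_d\,e^{-2\kappa_kt/(k+1)}$ for every
sensor.
\end{lemma}

\begin{proof}
Say that $f$ alternates on a set $S$ of $k+1$ states if it does not vanish on $S$ and
its signs on $S$ alternate along the path or cycle. In the third case, require opposite
signs on the two parts of $\Gamma$. Let $\Phi(f)$ be the maximum of
$\prod_{i\in S}|f(i)|$ over such sets, and zero if there are none.

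Let $f_s$ solve \eqref{back}, and let $\Phi(f_s)>0$ be attained at $S$. Take $i\in S$
and a neighbour $j$ of $i$. If $j\in S$, then $f_s(j)/f_s(i)<0$. If $j\notin S$, then
$f_s(j)/f_s(i)\le1$, since otherwise replacing $i$ by $j$ would preserve alternation and
increase the product. So the logarithmic derivative of the product over $S$ is at least
$$
\sum_{i,j\in S,\ i\ne j}q_{ij}\Big(1+\frac{|f_s(j)|}{|f_s(i)|}\Big)\ge2\kappa(S).
$$
As in Lemma \ref{upper}, this gives $\Phi(G_tf)\le e^{-2\kappa_kt}\Phi(f)$.

The image of the Euclidean unit ball under $G_t$ contains the ball of radius
$\sigma_{k+1}(G_t)$ in some subspace $E$ of dimension $k+1$. By the Cauchy--Binet
formula, some coordinate projection $E\to\R^S$, $|S|=k+1$, has an inverse of norm at
most $\binom d{k+1}^{1/2}$. Hence there is $f$ with $|f|\le C/\sigma_{k+1}(G_t)$ such
that $G_tf$ alternates on $S$ with values $\pm1$. Then
$1\le e^{-2\kappa_kt}|f|^{k+1}$, and Lemma \ref{sing} applies.
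\end{proof}

Let $E_{ij}$ be the matrix units, and put $N_{ij}=E_{ij}-E_{ii}$. The stochastic matrix
$M_{ij}(c)=I+cN_{ij}$ moves the fraction $c$ of the mass at $i$ to $j$. Note that
$M_{ij}(1-e^{-t})=e^{tN_{ij}}$. For a set $B$, let $V_B$ be the space of row vectors
supported on $B$ with zero sum. The next lemma supplies the rotations.

\begin{lemma}\label{group}
Consider a connected graph on a finite set $S$ which contains a triangle. Let
$\mathcal M$ be the closed semigroup generated by $M_{ij}(c)$, with $0\le c<1$ and $i,j$
adjacent. There is $c_0>0$ such that for each $O\in SO(V_S)$, some $M\in\mathcal M$ acts
on $V_S$ as $cO$ with $c\ge c_0$.
\end{lemma}

\begin{proof}
We may assume that the graph is built from the triangle by attaching one vertex at a
time, by a single edge. For a set $B$ arising in this process, let $\mathcal M_B$ be the
set of finite products of generators with $i,j\in B$. Let $\Sigma_B$ be the semigroup of
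the positive multiples of their restrictions to $V_B$. We prove by induction that
$\Sigma_B=GL^+(V_B)$, the group of maps with positive determinant. Call an element of
$\Sigma_B$ a unit if its inverse lies in $\Sigma_B$. We use two observations.

(i) The \emph{group} generated by $\mathcal M_B$ consists of all matrices on $B$ with
unit row sums and positive determinant. Indeed, $[N_{ij},N_{jl}]=N_{il}-N_{ij}$ for
distinct $i,j,l$, so the Lie algebra generated contains every $N_{il}$. It therefore
suffices to show that the generators are units.

(ii) Every factor of a unit is a unit. In particular, if $M_{ij}(c)$ is a unit for one
$c\in(0,1)$, it is a unit for all such $c$.

For the triangle $B=\{1,2,3\}$, the eigenvalues of $M_{12}(c)M_{23}(c)M_{31}(c)$ on $V_B$
are $1+c(-3\pm\sqrt{-3})/2+O(c^2)$. For a suitable small $c>0$ their arguments are
nonzero rational multiples of $\pi$, and a power of the product is a positive scalar on
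$V_B$. So its three factors are units. The opposite orientation is treated in the same
way.

Suppose that $\Sigma_B=GL^+(V_B)$, and let $B'=B\cup\{p\}$ with $p$ attached to
$b\in B$. The hyperplane $\Pi=\{\xi\in V_{B'}:\xi_p=1\}$ spans $V_{B'}$. It is preserved
by $\mathcal M_B$, and by the maps $\gamma M_{pb}(1-1/\gamma)$, $\gamma\ge1$, which
dilate it by the factor $\gamma$. Together these generate a semigroup
$\mathcal H\subset\Sigma_{B'}$ of affine maps of $\Pi$. The elements of $\mathcal M_B$
have determinant at most $1$ on $V_B$. So, by the induction hypothesis, every map of
$V_B$ with determinant at least $1$ is the linear part of an element of $\mathcal H$.

We claim that each translation in $\mathcal H$, say by $v$, is a unit. It is enough to
find a unit $\phi\in\mathcal H$ whose linear part sends $v$ to $-v$, and to conjugate by
it. If $\dim V_B$ is even, take $\phi$ with linear part $-I$; it is an involution. If
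$\dim V_B$ is odd, choose two orthogonal axes, the first one orthogonal to $v$. For
$i=1,2$, take $\phi_i\in\mathcal H$ whose linear part is $I$ on the $i$th axis and $-I$
on its orthogonal complement. Then $\phi_i^2$ is a translation by a vector $t_i$ on that
axis. The products $\phi_2\phi_1^2\phi_2$ and $\phi_1\phi_2^2\phi_1$ are the
translations by $t_2-t_1$ and $t_1-t_2$. They are mutually inverse, so $\phi_1$ is a
unit by (ii). The claim follows.

Let $M\ne I$ be a generator of $\mathcal M_B$. Multiplying it by a suitable element of
$\mathcal M_B$ and by a dilation with $\gamma>1$ gives a translation. Hence $M$ and
$M_{pb}(c)$ are units of $\Sigma_{B'}$. By (i), so are all orientation preserving affine
maps of $\Pi$.

It remains to treat $M_{bp}(c)$. In the coordinates $\xi=v+\xi_p(e_p-e_b)$, $v\in V_B$,
it equals $M_{pb}(c)$ followed by the shear $(v,\xi_p)\mapsto(v,\xi_p+cv_b)$. So this
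shear lies in $\Sigma_{B'}$. As $\dim V_B\ge2$, some rotation of $V_B$ changes the sign
of the functional $v\mapsto v_b$. This rotation is a unit, and conjugates the shear to
its inverse. The induction is complete.

Finally, let $\Omega_n$ be the set of $O\in SO(V_S)$ such that $cO$ is the restriction of
an element of $\mathcal M$ for some $c\in[1/n,1]$. These sets are closed, they cover
$SO(V_S)$, and $\Omega_n\Omega_{n'}\subset\Omega_{nn'}$. By Baire's theorem one of them
has an interior point. Finitely many of its translates cover the compact group
$SO(V_S)$, so some $\Omega_n$ is the whole group.
\end{proof}

\subsection{The proof of (\ref{branch})--(\ref{path})}
Lemmas \ref{upper} and \ref{signs} give all the asserted lower bounds on $\omega_k(h)$.
We prove the upper bounds. Take $S$ and $\bar Q$ as in \eqref{Qbar}.

\medskip
{\bf 1.} \emph{Available matrices.} The sensor is now fixed. Let $\mathcal G$ be the
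closure of the set of pairs $(T,K_T(y))$ with piecewise linear $y$. It is again a
semigroup. By linear independence, $H(z)$ runs over all diagonal matrices. So
$\mathcal G$ contains $(T,e^{T(\Lambda+D)})$ for every diagonal $D$, and $(0,D)$ for every
nonnegative diagonal $D$. Sending the entries of $D$ outside $S$ to $-\infty$, as in
\eqref{kill}, and conjugating by a diagonal matrix, we get
$$
(T,e^{T\bar Q}\oplus0)\in\mathcal G .
$$
By Lemma \ref{periodic} this settles $k=1$. Let $k\ge2$.

Suppose $\lambda_{ij}>0$. Let $D$ be diagonal, with entries $N$ at $i$, $1/N$ at $j$ and
$1$ elsewhere, and put $\tau=c/(\lambda_{ij}N^2)$. Then $De^{\tau A}D^{-1}\to I+cE_{ij}$
as $N\to\infty$. Multiplying on the right by $I-cE_{ii}$ gives
\begin{equation}\label{move}
(0,M_{ij}(c))\in\mathcal G\quad\text{if }\lambda_{ij}>0,\ 0\le c\le1 .
\end{equation}
As before, a matrix $R$ on $S$ is a burst if $(0,R\oplus0)\in\mathcal G$.

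\medskip
{\bf 2.} \emph{Sliding tokens.} Let $k\le d-2$, and put a labelled token on each state
of $S$. A placement of the tokens is an injection $\varphi:S\to\mathbb S$, represented by
the matrix $I_\varphi=\sum_{a\in S}E_{a\varphi(a)}$. If $i$ is occupied, $j$ is vacant and
$\lambda_{ij}>0$, then right multiplication by $M_{ij}(1)$ slides the token from $i$ to
$j$.

Every slide can be undone by further slides. Indeed, by irreducibility the arrow $i\to j$
lies on a simple directed cycle. Consider the finite directed graph whose vertices are the
placements and whose arcs are the slides along this cycle. At a placement with a vacancy
on the cycle, the in-degree and the out-degree both equal the number of blocks of
consecutive tokens on the cycle. So every arc lies on a closed circuit.

Thus tokens may slide along the edges of $\Gamma$ in either direction, and may always
return to the initial placement. Since $\Gamma$ is connected, shifting tokens along paths
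brings them, in some order, onto any given set of $k+1$ states.

\medskip
{\bf 3.} \emph{Cycles.} If $\Gamma$ is a cycle, the presence of a vacancy allows us to
move each token to the initial place of the next one. So the cyclic permutation matrix $J$
of $S$ is a burst. By the Lie--Trotter formula,
$(T,e^{T\widehat Q}\oplus0)\in\mathcal G$, where
$$
\widehat Q=\frac1{k+1}\sum_{j=0}^kJ^j\bar QJ^{-j}.
$$
This generator has all diagonal entries equal to $\tr\bar Q/(k+1)$. By Gershgorin's
theorem, the real parts of its eigenvalues lie between $-2(\kappa_k+\eps)/(k+1)$ and $0$.
Lemma \ref{periodic} now gives \eqref{ring}.

\medskip
{\bf 4.} \emph{Exchanging mass.} Call two tokens $a,b$ \emph{linked} if, in some reachable
placement, they occupy neighbours $i,j$ of a common vacant state $l$. Then $M_{ab}(c)$ is
a burst. To see this, first split the mass of $a$ into $1-c$ at $i$ and $c$ at $l$. If
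$\lambda_{il}>0$, use $M_{il}(c)$; otherwise slide $a$ to $l$ and use $M_{li}(1-c)$. Next
merge the masses at $l$ and $j$ by $M_{lj}(1)$ or $M_{jl}(1)$, whichever \eqref{move}
allows. The result is $M_{ab}(c)I_\varphi$ for a reachable placement $\varphi$, and we
slide the tokens back.

If $\Gamma$ is neither a path nor a cycle, it has a vertex $o$ of degree at least $3$.
Choose a subtree with $k+2$ vertices, rooted at $o$ and containing three edges at $o$.
Slide the tokens onto its vertices other than $o$. The tokens at the children of $o$ are
pairwise linked. Any other token is linked to the token at its parent: shift the tokens on
the path from that parent to $o$ one step towards $o$. So the graph of linked pairs is
connected and contains a triangle, and all matrices in the semigroup $\mathcal M$ of
Lemma \ref{group} are bursts. For $k=d-1$ under \eqref{mix}, the same is true for the
complete graph, directly by \eqref{move}.

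\medskip
{\bf 5.} \emph{Conclusion.} Apply Lemma \ref{rotate} to the restriction of $e^{T\bar Q}$
to $V_S$, whose determinant is $e^{T\tr\bar Q}$. Realize the resulting rotation by a burst
$M$ from Lemma \ref{group}. The stochastic matrix $e^{T\bar Q}M$ has the eigenvalue $1$
and $k$ further eigenvalues of modulus at least $c_0e^{-(\kappa_k+\eps)T/k}$. Taking $T$
large and $\eps$ small, we get $\omega_k(h)\le\kappa_k/k$ from Lemma \ref{periodic}. \qed

\section{Proof of Proposition \ref{example}}

Let $\gamma=(1,4,1)$ and $\lambda_{ij}=b_{ij}\gamma_i/\gamma_j$ for $i\ne j$, where $b$ is
symmetric with $b_{12}=1$, $b_{13}=2$ and $b_{23}=\eps$. Then $\kappa_2/2=3+\eps$. We show
that the assertion holds for all small $\eps>0$.

Suppose not. By Lemma \ref{sing}, along a sequence $\eps\to0$ there are scalar sensors,
times $t\to\infty$ and smooth paths with
\begin{equation}\label{slow}
\sigma_3(G_t)\ge e^{-(3+o(1))t}.
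\end{equation}
Put $q_i=\sum_{j\ne i}q_{ij}$ and $D_i=A_{ii}+\dot y_sh(i)$, so that
$\frac d{ds}\log x_s(i)=-D_i-q_i$.

\medskip
{\bf 1.} \emph{Restrictions on the sensor.} Since $\det G_t\ge\sigma_3(G_t)^2$, the
average of $q_1+q_2+q_3$ over $[0,t]$ is at most $6+o(1)$. Also $q_{12}q_{21}=1$ and
$q_{13}q_{31}=4$. Hence, in the $L^1$ norm for the measure $ds/t$, we have
$q_{12},q_{21}\to1$, $q_{13},q_{31}\to2$ and $q_{23},q_{32}\to0$. In particular,
$(q_1,q_2,q_3)\to\bar q=(3,1,2)$. The ratios $x_s(i)/x_s(j)$ are bounded at some time
$s_0=o(t)$, and they equal $1$ at time $t$.

Label the states $l,m,n$ so that $h(m)=\theta h(l)+(1-\theta)h(n)$ with $\theta\in[0,1]$.
Passing to a subsequence, we may keep the labels fixed. The quantity
$\chi=D_m-\theta D_l-(1-\theta)D_n$ does not depend on time. Convexity of the square and
integration of $\frac d{ds}\log x_s(i)$ over $[s_0,t]$ give
$$
\lambda_{mm}-\theta\lambda_{ll}-(1-\theta)\lambda_{nn}\le\chi
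=\theta\bar q_l+(1-\theta)\bar q_n-\bar q_m+o(1).
$$
The numbers $\lambda_{ii}+\bar q_i$ tend to $3/4$, $-3$ and $0$. This rules out $m=1$, so
we may take $l=1$. If $m=2$, then $\chi=1+\theta+o(1)$. If $m=3$, then
$\theta\ge4/5-o(1)$ and $\chi=2\theta-1+o(1)$. In both cases $\chi\ge1/2$ eventually.

\medskip
{\bf 2.} \emph{An invariant region.} Let $f_s$ solve \eqref{back} with $f_0(1)=1$,
$f_0(m)=0$ and $f_0(n)=-1$. Put $z_1=x_s(1)f_s(1)$ and $z_j=-x_s(j)f_s(j)/\gamma_j$ for
$j=2,3$. Then
\begin{align*}
\dot z_1&=-D_1z_1+b_{1m}z_m+b_{1n}z_n,\\
\dot z_m&=-D_mz_m+b_{1m}z_1-\eps z_n,\\
\dot z_n&=-D_nz_n+b_{1n}z_1-\eps z_m .
\end{align*}
While $z_1,z_n>0$, set $r=z_1/z_n$, $u=\theta/r+(1-\theta)r$ and
$\zeta=z_m/(z_1^\theta z_n^{1-\theta})$. We obtain
$$
\dot\zeta=-(\chi+b_{1n}u)\zeta+b_{1m}\big(r^{1-\theta}-\theta r^{\theta-1}\zeta^2\big)
-\eps\big(r^{-\theta}-(1-\theta)r^\theta\zeta^2\big).
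$$
Each of $r^{1-\theta}$, $\theta r^{\theta-1}$, $r^{-\theta}$ and $(1-\theta)r^\theta$ is at
most $1+u$, while $\chi+b_{1n}u\ge(1+u)/2$. So for small $\eps$,
\begin{align*}
\dot\zeta&\le(1+u)(25\eps-1/2)<0&&\text{at }\zeta=5,\\
\dot\zeta&\ge(1+u)(\eps/2-18\eps^2)>0&&\text{at }\zeta=-3\eps .
\end{align*}
As $\zeta$ starts from $0$, it stays in $[-3\eps,5]$.

\medskip
{\bf 3.} \emph{Growth of $f_s$.} These bounds on $\zeta$ yield
\begin{align*}
\tfrac d{ds}\log f_s(1)&\ge q_1+(1-6\eps)/r-6\eps,\\
\tfrac d{ds}\log|f_s(n)|&\ge q_n+(1-6\eps)r-6\eps .
\end{align*}
In particular, $z_1$ and $z_n$ never vanish. Add the two inequalities with weights $4/5$
and $1/5$, and use $4/r+r\ge4$ and $\bar q_n\ge1$. This gives
$$
\frac1t\log|f_t|\ge\frac{12}5+\frac15+\frac45-o(1)=\frac{17}5-o(1).
$$
Since $G_tf_t=f_0$, we get $\sigma_3(G_t)\le e^{-(17/5-o(1))t}$, which contradicts
\eqref{slow}. \qed

\end{document}
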